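# Nonsingular Optimality Equations for the Abstract Convex Program with Semialgebraic Data

Claude

*Autonomous unpublished manuscript*

The abstract convex program

$$\mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\} \tag{P}$$

can be regularized once its minimal cone $S^f$ is known [5]. We treat feasible programs with continuous semialgebraic data, where $\Omega$ is a compact convex set and $S$ is any closed convex semialgebraic cone, both with nonempty interior. We show that $\mu$, the affine hull of the optimal set, and $S^f$ are determined by *nonsingular* zeros of explicit polynomial systems. No constraint qualification, smoothness, growth condition or facial exposure is needed. For quantifier-free descriptions of bounded degree, the systems have polynomial size. We give an algorithm that identifies them and converges quadratically, using polynomially many real arithmetic operations per iteration. The number of iterations before the quadratic phase depends on the instance.

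## 1. Introduction

In (P), $\Omega$ is a convex subset of a finite dimensional space, $S$ is a convex cone in another such space, and $p$ and $g$ are convex and $S$-convex on $\Omega$. Borwein and Wolkowicz [5] showed how to restore Slater's condition by passing to the smallest face $S^f$ of $S$ that contains $-g(F)$, where $F$ is the feasible set. Their algorithm starts from a feasible point and solves a complementarity problem exactly at each step. They asked how to handle that problem when $S$ is not polyhedral, and they warned about rounding errors.

The warning is justified. With $m$ variables and constraints of degree $d$, a violation $s$ of the constraints can change the solution by $s^{1/d^m}$, and the active constraints can have a zero of multiplicity $d^m$ (Example 7.2).

Our purpose is to show that every semialgebraic convex program, under the hypotheses above, nevertheless has optimality equations whose Jacobian has full column rank. The unknowns are the optimal value, an affine subspace, and flags of linear subspaces. The equations say that certain coefficients of the defining polynomials vanish in coordinates adapted to the flags. These polynomials need not be convex or concave, and they may be combined by any Boolean formula. Newton's method then reaches accuracy $\varepsilon$ in

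$$\gamma+\operatorname{poly}(N)\log\log(1/\varepsilon) \tag{1.1}$$

operations. Here $N$ is the number of coefficients in a dense description of a relaxation of (P), and $\gamma$ depends on the instance but not on $\varepsilon$.

The proof has two parts. First, the sets of nearly optimal points are comparable to boxes with sides $s^{b_k}$ in one fixed system of linear coordinates, and rescaling them gives a bounded model with nonempty interior. Second, a null vector of the Jacobian would generate a polynomial flow on this model. A bounded open set admits no such flow.

Earlier work concerns particular cones or has a cost that can be exponential.

For semidefinite programs, quadratic convergence is classical under strict complementarity and nondegeneracy [1]. Superlinear convergence without strict complementarity is studied in [14]. Sturm [21] bounded the loss of accuracy, the stability of a reduction step is treated in [6], and ranks are estimated from rates of decay in [20]. Kolmogorov, Naldi and Zapata [11] obtain a solution of a linear matrix inequality as an isolated, possibly singular, real zero. These results do not reach general cones. Cones of nonnegative polynomials, copositive cones and hyperbolicity cones need not have any semidefinite representation [18, 3, 15].

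For general polynomial systems, deflation removes the singularity of an isolated zero [8, 12, 13], with cost bounds that grow with its multiplicity or depth. Renegar [16] obtains the dependence $\log\log(1/\varepsilon)$ for arbitrary semialgebraic problems, multiplied by a factor exponential in the number of variables.

Three older ideas lie behind our approach. Kahan [9] observed that a degenerate problem can become well conditioned when its degeneracy is imposed as a constraint. Schulz [19] found weighted homogeneous models, in linear coordinates, for smooth convex functions of finite type. Canonical weighted flags also occur in Kempf's theory of instability [10].

Section 2 fixes the setting, and Section 3 describes the nearly optimal sets. Section 4 derives the equations, proves that they are nonsingular, and gives the sharp exponent $1/d^m$. Section 5 presents the algorithm, which Section 6 applies to (P). Examples follow in Section 7.

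## 2. Preliminaries

A subcone $E$ of $S$ is a *face* if $y,y'\in S$ and $y+y'\in E$ imply $y\in E$. Then $E=S\cap\operatorname{span}E$. The dual cone of a set $D$ is $D^+$, and $B$ is the closed Euclidean unit ball. We put $s^b=\operatorname{diag}(s^{b_1},\dots,s^{b_m})$.

We write $X\asymp Y$ if each side is at most a constant multiple of the other for all small $s>0$. For matrices this refers to the semidefinite order. Constants in $\asymp$ and $O(\cdot)$ may depend on the instance, while "poly" denotes a universal polynomial. An *operation* is an arithmetic operation, square root or comparison of real numbers.

We use these standard facts [2, 7]:

- First order statements about semialgebraic sets are decidable, and first order formulas define semialgebraic sets.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $s$ has a Puiseux expansion at $0^+$.
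- A convex body in $R^m$ lies between an ellipsoid and its concentric $m$-fold dilate (John's theorem).

**DEFINITION 2.1.** A *relaxation* is an increasing family of compact convex sets $C_s\subset R^m$, $0\le s\le1$, with $C_0=\bigcap_{s>0}C_s$ and $\operatorname{int}C_s\ne\emptyset$ for $s>0$, given in the form

$$C_s=\{x:(\operatorname{sign}h_i(x,s))_{i=1}^L\in\Sigma,\quad G(x)+sI\succeq0\}. \tag{2.1}$$

Here the $h_i$ are nonzero polynomials, $\Sigma$ is any set of sign vectors, and $G$ is a symmetric $n\times n$ polynomial matrix that is concave on $C_1$. If all degrees are at most $d\ge1$, the *size* is

$$N=(L+1+n^2)\binom{m+d+1}{d}.$$

Every semialgebraic family can be written as (2.1) with $n=0$. The block $G$ only spares us from expanding determinants when a semidefinite constraint is present.

Until Section 6 we study the program

$$\mu=\min\{c\cdot x: x\in C_0\}, \tag{Q}$$

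where $c=0$ is allowed. Put

$$K_s=\{x\in C_s: c\cdot x\le\mu+s\}.$$

For $s>0$ these are convex bodies. As $s\downarrow0$ they decrease to the optimal set $K_0$.

## 3. Shrinking Families of Convex Sets

We first show that a monotone semialgebraic family of norms is diagonal, up to constants, in a basis independent of the parameter.

**LEMMA 3.1.** *Let $|u|_s$, $0<s\le 1$, be norms on $R^m$, semialgebraic in $(u,s)$ and nondecreasing in $s$. For $u\ne0$ define the rational number $b(u)\ge0$ by $|u|_s\asymp s^{b(u)}$, and put $b(0)=\infty$. Let $A_1,\dots,A_m$ be any orthonormal basis that contains a basis of each of the nested subspaces $\{u:b(u)\ge\beta\}$, and let $b_k=b(A_k)$. Then, uniformly in $u$,*

$$|u|_s\asymp\max_k|A_k\cdot u|\,s^{b_k}. \tag{3.1}$$

*Proof.* Denote the right side by $[u]_s$. The triangle inequality gives $|u|_s=O([u]_s)$. By the choice of basis, $[u]_s\asymp s^{b(u)}$ for each fixed $u\neq 0$.

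Let $u(s)$ be a semialgebraic minimizer of $|u|_s$ subject to $[u]_s=1$. If (3.1) fails, then $|u(s)|_s=O(s^\rho)$ for some $\rho>0$. Expand

$$u(s)=\sum_{j=1}^J s^{e_j}u_j+O(s^\rho),$$

with distinct exponents $e_j<\rho$. Monotonicity gives

$$|u(2^is)|_s\le|u(2^is)|_{2^is}=O(s^\rho),\qquad i=0,\dots,J-1.$$

Since $|\cdot|_s\le|\cdot|_1$, it follows that

$$\Big|\sum_j2^{ie_j}s^{e_j}u_j\Big|_s=O(s^\rho),\qquad i=0,\dots,J-1.$$

The Vandermonde matrix $(2^{ie_j})$ is invertible, so $s^{e_j}|u_j|_s=O(s^\rho)$ for each $j$. The vectors $u_j$ are fixed, and hence $s^{e_j}[u_j]_s=O(s^\rho)$ as well. Thus $[u(s)]_s=O(s^\rho)$, which contradicts $[u(s)]_s=1$. ∎

Apply the lemma to the width of $K_s$ and to the size of the matrix constraint:

$$\max_{x,x'\in K_s}u\cdot(x-x'),\qquad \max_{x\in K_s}\big(u^t(G(x)+sI)u\big)^{1/2}.$$

The second expression is a norm on $R^n$ because $G\succeq0$ on $K_0$. The first yields an orthogonal matrix $A$ and exponents $b_1\le\dots\le b_m$. The second yields an orthogonal matrix $U$ and exponents $w'_1/2\le\dots\le w'_n/2$. The exponents and the subspaces

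$$V_\beta=\operatorname{span}\{A_k:b_k\le\beta\},\qquad W_\beta=\operatorname{span}\{U_j:w'_j\ge\beta\} \tag{3.2}$$

do not depend on the choice of bases. For $a\in\operatorname{aff}K_0$ put

$$\hat K_s=\{y:a+As^by\in K_s\},\qquad \hat G_s(y)=s^{-w'/2}U^t\big(G(a+As^by)+sI\big)Us^{-w'/2}.$$

**PROPOSITION 3.1.** (a) $\operatorname{aff}K_0=a+V_0$.

(b) *For small $s$, the sets $\hat K_s$ are uniformly bounded, and each contains a ball of a fixed positive radius.*

(c) *For small $s$, $\hat G_s$ is uniformly bounded on $\hat K_s$. For each $r>0$, we have $\hat G_s(y)\asymp I$ uniformly over those $y$ with $y+rB\subset\hat K_s$.*

*Proof.* (a) A linear functional is constant on $K_0$ exactly when its width on $K_s$ tends to zero. By (3.1), this means that it annihilates $V_0$.

(b) By (3.1), the widths of $\hat K_s$ in unit directions lie between two positive constants. By (a), $\hat K_s$ contains the fixed point $A^t(x-a)$ for any $x\in K_0$. This gives boundedness, and John's theorem gives the ball.

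(c) The lemma gives $\max_{y\in\hat K_s}u^t\hat G_s(y)u\asymp|u|^2$. Since $\hat G_s\succeq0$ on $\hat K_s$, it is bounded there. Suppose that $y+rB\subset\hat K_s$. By (b), there is a fixed $\lambda>0$ such that each $y'\in\hat K_s$ satisfies $y=\lambda y'+(1-\lambda)y''$ for some $y''\in\hat K_s$. Concavity gives $\hat G_s(y)\succeq\lambda\hat G_s(y')$. Now maximize $u^t\hat G_s(y')u$ over $y'$. ∎

## 4. Optimality Equations and Regularization

A *frame* is a quadruple $f=(a,A,U,\nu)$, where $a\in R^m$, $\nu\in R$, and $A,U$ are invertible of orders $m,n$. It defines the polynomial matrix

$$P_f(y,s)=\operatorname{diag}\big(h_0,h_1,\dots,h_L,\ U^t(G+sI)U\big)\Big|_{x=a+Ay},\qquad h_0=\nu+s-c\cdot x.$$

*Weights* are vectors $b\in R^m_+$ and $w=(w_0,\dots,w_L,w')$ with $w_0>0$. A term $y^\alpha s^j$ in entry $(i,i')$ has *degree*

$$b\cdot\alpha+j-\tfrac12(w_i+w_{i'}).$$

Our optimality equations are:

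$$\text{every term of negative degree in }P_f\text{ has coefficient zero.} \tag{E}$$

Suppose that (E) holds. Let $\bar P(y)=\operatorname{diag}(\bar h_0,\dots,\bar h_L,\bar G)$ be the part of $P_f$ of degree zero, evaluated at $s=1$. Then, uniformly on compact sets,

$$s^{-w/2}P_f(s^by,s)s^{-w/2}\to\bar P(y)\qquad(s\downarrow0). \tag{4.1}$$

**DEFINITION 4.1.** The *model* is the open set

$$\Gamma=\{y:\bar h_0(y)>0,\ \ \bar G(y)\succ0,\ \ \bar h_i(y)\ne0\text{ for all }i,\ \ (\operatorname{sign}\bar h_i(y))_{i=1}^L\in\Sigma\}.$$

A weighted frame is *regularizing* if (E) holds and $\Gamma$ is nonempty and bounded.

The *state* of a weighted frame consists of $\nu$, the flags (3.2), and the affine subspace $a+V_0$. A frame is *normal* if $A$ and $U$ are orthogonal and $a\perp V_0$.

For fixed weights, whether (E) holds depends only on the state. Indeed, two frames with the same state differ by three kinds of change: translating variables of weight zero, replacing $y_k$ by a combination of the $y_l$ with $b_l\ge b_k$, and replacing $U_j$ by a combination of the $U_r$ with $w'_r\ge w'_j$. None of these lowers degrees.

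Let $\omega^*$ be the state formed by $\mu$, $\operatorname{aff}K_0$ and the flags of Section 3. The following characterization of optimality needs no constraint qualification.

**THEOREM 4.1.** (a) *The exponents $b,w'$ of Section 3 extend to weights for which every normal frame with state $\omega^*$ is regularizing.*

(b) *Conversely, every regularizing weighted frame satisfies $\nu=\mu$ and $a+V_0=\operatorname{aff}K_0$.*

*Proof.* (a) For $0\le i\le L$, let $w_i$ be the least value of $b\cdot\alpha+j$ among the terms of $h_i(a+Ay,s)$. By the preceding paragraph, it depends only on the state. Since $c\cdot x=\mu$ on $a+V_0$, we have $0<w_0\le 1$. Terms of equal weight have distinct $\alpha$, so each $\bar h_i$ is a nonzero polynomial.

By Proposition 3.1, the polynomials $\hat G_s$ are uniformly bounded on balls with fixed radius and bounded centers. Their coefficients are therefore bounded as $s\downarrow0$. This is (E) for the last block.

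By (4.1), each $y\in\Gamma$ lies in $\hat K_s$ for all small $s$. Hence $\Gamma$ is bounded.

By Proposition 3.1(b), a fixed ball $y_0+2rB$ lies in $\hat K_s$ along some sequence $s\downarrow0$. Part (c) gives $\bar G\succ0$ on $y_0+rB$. Choose $y$ in that ball where no $\bar h_i$ vanishes. Then (4.1) shows that $y\in\Gamma$.

(b) Define $K_s$ and $\hat K_s$ using the given frame and weights, with $\nu$ in place of $\mu$. By (4.1), a fixed closed ball $B'\subset\Gamma$ lies in $\hat K_s$ for all small $s$.

Suppose that $y_i\in\hat K_{s_i}$, where $s_i\downarrow0$, $|y_i|\to\infty$ and $y_i/|y_i|\to u$. By convexity, each point of $\operatorname{int}B'+R_+u$ belongs to $\hat K_{s_i}$ for large $i$. Such a point lies in $\Gamma$ whenever $\det\bar P\ne0$ there. Since $\det\bar P$ is a nonzero polynomial, $\Gamma$ would be unbounded. Thus the $\hat K_s$ are uniformly bounded for small $s$.

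The sets $K_s$ are nonempty, nested and compact, so $\nu\ge\mu$. They therefore contain a minimizer of (Q), at which $h_0=\nu-\mu+s$. But $h_0=O(s^{w_0})$ on $K_s$ by (4.1). Hence $\nu=\mu$.

Boundedness of $\hat K_s$ gives $K_0\subset a+V_0$. Finally, $B'\subset\hat K_s$ shows that $K_0$ has positive width along every functional that does not annihilate $V_0$. ∎

We now linearize (E). An *increment* is a quadruple $\xi=(v,M,Z,\eta)$, with $v\in R^m$, $\eta\in R$, and matrices $M,Z$ of orders $m,n$. Assign *depths* to its entries as follows:

| entry | $v_k$ | $M_{kl}$ | $Z_{rj}$ | $\eta$ |
|---|---|---|---|---|
| depth | $b_k$ | $b_k-b_l$ | $(w'_j-w'_r)/2$ | $w_0$ |

Only entries of positive depth may be nonzero. In particular, $M$ and $Z$ are nilpotent. Put

$$f\oplus\xi=\big(a+Av,\ A(I+M),\ U(I+Z),\ \nu+\eta\big).$$

Let $\Phi_f(\xi)$ be the vector of coefficients of negative degree in $P_{f\oplus\xi}$. Then $\Phi_f(\xi)=0$ is a system of at most $N$ polynomial equations, of degree at most $d+2$, in at most $\binom{m+1}2+\binom n2+1$ unknowns. Our main result is the following.

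**THEOREM 4.2.** *At every regularizing frame $f$, the Jacobian $\Phi_f'(0)$ has full column rank.*

*Proof.* Write $P=P_f$, and extend $Z$ by zeros to the order of $P$. Let $E_0$ be the matrix unit in position $(0,0)$. Then $\Phi'_f(0)\xi$ is the part of negative degree of

$$\partial_yP\,[v+My]+Z^tP+PZ+\eta E_0. \tag{4.2}$$

Each entry of $v$, $M$ or $Z$ lowers the degree of a term by exactly its depth, and $\eta E_0$ has degree $-w_0$.

Suppose that $\Phi'_f(0)\xi=0$ with $\xi\ne0$. Let $\delta>0$ be the largest depth of a nonzero entry. Since $P$ has no terms of negative degree, the part of (4.2) of degree $-\delta$ involves only the entries of depth $\delta$ and the part of $P$ of degree zero. Replace all other entries of $\xi$ by zero. We obtain a nonzero increment with

$$\partial_y\bar P\,[v+My]+Z^t\bar P+\bar PZ+\eta E_0=0\quad\text{for all }y. \tag{4.3}$$

Take $y\in\Gamma$, and let $y(\tau)$ solve $\dot y=v+My$ with $y(0)=y$. Put $R(\tau)=e^{\tau Z}$. Both are polynomial in $\tau$. Since $R^tE_0R=E_0$, integrating (4.3) gives

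$$R(\tau)^t\,\bar P(y(\tau))\,R(\tau)=\bar P(y)-\tau\eta E_0. \tag{4.4}$$

Let $\tau$ run over a half-line on which $\tau\eta\le0$. Along $y(\tau)$, the values of $\bar h_1,\dots,\bar h_L$ are constant, $\bar h_0$ stays positive, and $\bar G$ stays positive definite. Thus $y(\tau)$ stays in the bounded set $\Gamma$. Being polynomial, it is constant.

Hence $v+My=0$ on the nonempty open set $\Gamma$, so $v=0$ and $M=0$. The $(0,0)$ entry of (4.3) now gives $\eta=0$. By (4.4), $e^{\tau Z}$ preserves the positive definite form $\bar G(y)$. It is therefore bounded, hence constant, and $Z=0$. This is a contradiction. ∎

From now on we use the weights of Theorem 4.1(a). Increments suffice to reach $\omega^*$ from any nearby frame.

**LEMMA 4.1.** *If a frame $f$ is within a small distance $\varepsilon$ of a normal frame $f^*$ with state $\omega^*$, then $f\oplus\xi^*$ has state $\omega^*$ for some increment $\xi^*=O(\varepsilon)$. In particular, $\Phi_f(\xi^*)=0$.*

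*Proof.* Block Gaussian elimination factors $A^{-1}A^*=I+O(\varepsilon)$ as $(I+M)R$. Here $M=O(\varepsilon)$ is supported where $b_k>b_l$, and $R$ is supported where $b_k\le b_l$. Then $A(I+M)=A^*R^{-1}$ defines the same flag as $A^*$. The matrix $Z$ is found in the same way.

The columns $A_k$ with $b_k>0$ span a subspace uniformly transverse to $\operatorname{aff}K_0$. Hence $a+Av\in\operatorname{aff}K_0$ for an admissible $v=O(\varepsilon)$. Take $\eta=\mu-\nu$. ∎

**COROLLARY 4.1.** *There are a rational frame $f$ and a rational $r>0$ such that*

$$\text{minimize }|\Phi_f(\xi)|^2\quad\text{subject to}\quad|\xi|^2\le r^2 \tag{$\mathrm Q_r$}$$

*is a strongly convex program whose minimizer $\xi^*$ is interior, and $f\oplus\xi^*$ has state $\omega^*$. Its coefficients lie in the field generated by the data of* (Q).

*Proof.* At $f=f^*$ and $\xi=0$, the Hessian is positive definite by Theorem 4.2. It remains so for $f$ near $f^*$ and $|\xi|\le r$, if $r$ is small. Now choose $f$ so close that Lemma 4.1 gives $|\xi^*|<r$. ∎

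By contrast, restriction to the minimal face may require irrational numbers even when the data are rational [17].

The boundedness of the model also controls the exponents.

**THEOREM 4.3.** *Suppose that $n=0$. Then $b_1,\dots,b_m$ have a common denominator at most $d^m$. Consequently*

$$\max_{x\in K_s}\operatorname{dist}(x,\operatorname{aff}K_0)=O(s^{1/d^m}),\qquad \mu-\min_{x\in C_s}c\cdot x=O(s^{1/d^m}).$$

*Proof.* Consider the differences $\alpha-\alpha'$ of exponents that occur in the same $\bar h_i$. Suppose that some $u\ne0$ is orthogonal to all of them. The maps $y\mapsto(e^{\tau u_k}y_k)_k$ multiply each $\bar h_i$ by a positive number, so they preserve $\Gamma$. This is impossible, since $\Gamma$ is bounded and contains a point with no zero coordinate.

Choose $m$ independent differences as the rows of a matrix $T$. Each $b\cdot(\alpha-\alpha')$ is an integer, so $(\det T)\,b$ is integral.

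Each row of $T/d$ is a convex combination of vectors $e_k-e_l$, where $e_1,\dots,e_m$ are the unit vectors and $e_0=0$. A square matrix with rows of this form is a submatrix of the incidence matrix of a directed graph, so its determinant is $0$ or $\pm1$. Multilinearity gives $|\det T|\le d^m$.

Thus every positive $b_k$ is at least $d^{-m}$, and Proposition 3.1 gives the first estimate. The second follows because a minimizer over $C_s$ lies in $K_s$, while $c\cdot x=\mu$ on $\operatorname{aff}K_0$. ∎

**COROLLARY 4.2.** *Let $g_1,\dots,g_L$ be convex polynomials on $R^m$ of degree at most $d$, and let $F=\{x:g_i(x)\le0\text{ for all }i\}$ be nonempty. Then, on each bounded set,*

$$\operatorname{dist}(x,F)=O\big(\max_i g_i(x)_+^{\,1/d^m}\big).$$

*Proof.* Fix $a\in\operatorname{ri}F$ and a box whose interior contains $a$ and the bounded set. Let $C_s$ be the part of the box where all $g_i\le s$, and take $c=0$. For $x\in C_s$, its projection $x'$ on $\operatorname{aff}F$ satisfies $|x-x'|=O(s^{1/d^m})$. Hence $g_i(x')\le O(s^{1/d^m})$.

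Each $g_i$ is either negative at $a$ or zero on all of $F$, and then zero on $\operatorname{aff}F$. So moving $x'$ toward $a$ by a fraction $O(s^{1/d^m})$ gives a point of $F$. ∎

For $m\ge3$ and $d\ge2$ this improves the exponent of Borwein, Li and Yao [4]. For even $d$ it is best possible, by Example 7.2.

## 5. An Algorithm to Find $\omega^*$

The map $\Phi_f$ depends on the weights only through a finite amount of information, which we call the *type*. It records which $b_k$ are zero, which consecutive $b_k$ and consecutive $w'_j$ are equal, and which terms have negative degree.

The distance between two states of the same type is the sum of the distances between their values $\nu$, between the points $a$ of their normal frames, and between the orthogonal projectors on corresponding subspaces (in the Frobenius norm).

The *Newton step* at a state $\omega$ takes a normal frame $f$ of $\omega$ and minimizes $|\Phi_f(0)+\Phi'_f(0)\xi|$ over increments $\xi$. Its result $\omega^+$ is the state of $f\oplus\xi$. The step is undefined if the minimizer is not unique. It consists of an affine substitution, a least squares problem and orthonormalization, so it costs $\operatorname{poly}(N)$ operations.

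**LEMMA 5.1.** *Let $\omega$ have the correct type, and put $\varepsilon=\operatorname{dist}(\omega,\omega^*)$. Suppose that the Newton step uses coefficients of $P_f$ with errors at most $\delta$. If $\varepsilon$ and $\delta$ are small enough, the step is defined and*

$$\operatorname{dist}(\omega^+,\omega^*)=O(\varepsilon^2+\delta). \tag{5.1}$$

*Proof.* Project each group of columns of $f$ of equal weight on the corresponding subspace for $\omega^*$, and orthonormalize. This gives a normal frame $f^*$ of $\omega^*$ within $O(\varepsilon)$ of $f$.

The normal frames of $\omega^*$ form a compact set. By Theorems 4.1 and 4.2, the least singular value of $\Phi'_f(0)$ is therefore bounded below, also after the perturbation. Lemma 4.1 gives $\Phi_f(0)+\Phi'_f(0)\xi^*=O(\varepsilon^2)$. So the computed increment is $\xi^*+O(\varepsilon^2+\delta)$. The state is a smooth function of the frame, and (5.1) follows. ∎

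The perturbed coefficients need not describe a feasible or convex program.

It remains to find the type and a starting point. Put $s=2^{-t}$. *Search $t$* finds a number $\nu$, a point $z$ and a matrix $Q\succ0$ such that

$$|\nu-\mu|\le s/4,\qquad z+Q^{1/2}B\subset K'\subset z+\kappa Q^{1/2}B, \tag{5.2}$$

where $K'=\{x\in C_s:c\cdot x\le\nu+s/2\}$ and $\kappa$ depends only on $m$. For $\kappa=2m$, rational solutions exist by John's theorem, and (5.2) is decidable. Thus the search can always be completed in finitely many operations. Remark 5.1 gives a more efficient method.

We also need an approximate diagonalization. Given $Q\succ0$, Cholesky factorization with diagonal pivoting gives $Q=TDT^t$. Here $D$ is diagonal and nonincreasing, and $T$ and $T^{-1}$ are bounded in terms of the order alone. The Gram–Schmidt process gives $T=\tilde AR$, with $\tilde A$ orthogonal and $R$ upper triangular. Then $D^{-1/2}RD^{1/2}$ and its inverse are bounded, so

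$$Q\asymp\tilde AD\tilde A^t. \tag{5.3}$$

### Algorithm

*Initialization.* Carry out Search 1, and set $t=1$.

*$t$-th step.*

(i) Use (5.3) to write

$$Q\asymp\tilde A\operatorname{diag}(\rho)^2\tilde A^t,\qquad G(z)+sI\asymp\tilde U\operatorname{diag}(\lambda_{L+1},\dots,\lambda_{L+n})\tilde U^t.$$

For $0\le i\le L$, let $\lambda_i$ be the largest absolute coefficient of $y\mapsto h_i(z+\tilde A\operatorname{diag}(\rho)y,s)$.

(ii) Estimate the type by these tests:

- $b_k=0$ if and only if $\rho_k\ge1/t$;
- $b_k<b_{k+1}$ if and only if $\rho_k>t\rho_{k+1}$;
- $w'_j<w'_{j+1}$ if and only if $\lambda_{L+j}>t\lambda_{L+j+1}$;
- $y^\alpha s^j$ has negative degree in entry $(i,i')$ if and only if $\rho^\alpha s^j>t\sqrt{\lambda_i\lambda_{i'}}$.

If the first two tests conflict, use any fixed type. Let $\tilde\omega_t$ be the resulting state of $(z,\tilde A,\tilde U,\nu)$.

(iii) Reset $\omega$ to $\tilde\omega_t$ if $t=1$, if the estimated type has changed, or if $\operatorname{dist}(\omega,\tilde\omega_t)>1/t$.

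(iv) Carry out Search $t+1$. Before it starts, and after every $N$ of its operations, attempt a Newton step. Replace $\omega$ by $\omega^+$ if this is defined and within $1/t$ of $\tilde\omega_t$. Otherwise reset $\omega$ to $\tilde\omega_t$. When the search ends, increase $t$ by one.

*Output.* After the $j$-th attempt, report the current state $\omega_j$ and the projection $x_j$ of $z$ on its affine subspace.

**LEMMA 5.2.** *For all large $t$, the estimated type is correct, and $\operatorname{dist}(\tilde\omega_t,\omega^*)=O(2^{-\theta t})$ for some $\theta>0$.*

*Proof.* Let $(a,A,U,\mu)$ be a normal frame of $\omega^*$. Since $K_{s/4}\subset K'\subset K_s$, comparison of widths gives $Q\asymp As^{2b}A^t$. The point of $\hat K_s$ corresponding to $z$ is therefore the center of a ball of fixed radius in $\hat K_s$. Proposition 3.1(c) gives $G(z)+sI\asymp Us^{w'}U^t$. Comparing eigenvalues, we get

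$$\rho_k\asymp s^{b_k},\qquad\lambda_{L+j}\asymp s^{w'_j}.$$

The affine map $y\mapsto s^{-b}A^t(z-a+\tilde A\operatorname{diag}(\rho)y)$ and its inverse have bounded coefficients. By (4.1), $\lambda_i\asymp s^{w_i}$ for $1\le i\le L$. The same holds for $i=0$: the computed value $h_0(z,s)$ is at least $s/2$, and replacing $\nu$ by $\mu$ changes it by at most $s/4$.

Each test in (ii) thus compares a quantity of order $2^{et}$, for a fixed $e$, with $t$. For large $t$ it decides correctly whether $e>0$.

Boundedness of the same affine map gives $A_k\cdot\tilde A_l=O(s^{b_k-b_l})$. The analogous estimate holds for $U$ and $\tilde U$. Hence the flags converge at the rate of a positive power of $s$. So do $\operatorname{dist}(z,\operatorname{aff}K_0)$ and $|\nu-\mu|$. ∎

**THEOREM 5.1.** *For every relaxation and every $c$, the algorithm uses $\operatorname{poly}(N)$ operations between successive outputs. For all large $j$, the type of $\omega_j$ is correct, and $\varepsilon_j=\operatorname{dist}(\omega_j,\omega^*)$ satisfies*

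$$\varepsilon_j\to0,\qquad\varepsilon_{j+1}=O(\varepsilon_j^2),\qquad\operatorname{dist}(x_j,K_0)=O(\varepsilon_j).$$

*In particular, accuracy $\varepsilon$ is reached within the bound* (1.1).

*Proof.* The operation count follows from the construction. Let $t$ be large. By Lemma 5.2, every state used in (iv) has the correct type and lies within $2/t$ of $\omega^*$. By Lemma 5.1, its Newton successor lies within $O(t^{-2})$ of $\omega^*$. That successor passes the test in (iv), and also the test in (iii) of the next step. So resets eventually cease, and Lemma 5.1 gives quadratic convergence.

Let $\Pi$ be the orthogonal projection on $\operatorname{aff}K_0$, and let $B_0=B\cap V_0$. For a fixed $r>0$ we have $z+rB_0\subset K_s$. Since $K_s$ decreases to $K_0$,

$$\Pi z+rB_0\subset\Pi K_s\subset K_0+rB_0$$

for small $s$. Comparison of support functions gives $\Pi z\in K_0$. Finally, $|x_j-\Pi z|=O(\varepsilon_j)$. ∎

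*Remark 5.1.* Given a separation oracle for the sets $C_s$, the search can use the ellipsoid method [7]. Put $\sigma=2^{-t^2}$ and minimize $c\cdot x$ over $C_\sigma$. The set $K_\sigma$ contains a ball whose radius is a fixed power of $\sigma$. So, for large $t$, the best point found in $\operatorname{poly}(m)t^3$ steps lies in $K_\sigma$. Its value $\nu$ satisfies $|\nu-\mu|=O(\sigma^{w_0})$, which is eventually below $s/4$. The shallow cut method then supplies $z$ and $Q$ within a budget of the same form. Failed searches are skipped, and finitely many incorrect ones do not affect the theorem.

## 6. Finding $S^f$ and Solving (P)

We now make the following assumptions on (P).

(A1) $S$ is a closed convex cone and $\Omega$ is a compact convex set, both with nonempty interior. The feasible set $F$ is nonempty.

(A2) On $\Omega$, the maps $p$ and $g$ are continuous, $p$ is convex, and $g$ is $S$-convex.

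(A3) The sets $\Omega$, $S$, $\{(x,\zeta):x\in\Omega,\ p(x)\le\zeta\}$ and $\{(x,y):x\in\Omega,\ y-g(x)\in S\}$ are given by sign conditions on polynomials of degree at most $d$.

Descriptions as in (A3) exist whenever the data are semialgebraic. Fix $e\in\operatorname{int}S$ and a number $R>\max_\Omega p$. If $S$ has a semidefinite factor whose component of $g$ is polynomial of degree at most $d$, that factor needs no description by signs. We take its component of $e$ to be $I$ and place it in the block $G$.

Consider the three families

$$\{(x,\zeta):x\in\Omega,\ p(x)\le\zeta\le R,\ se-g(x)\in S\}, \tag{6.1}$$

$$\{(x,y):x\in\Omega,\ |y|_\infty\le1,\ se+y\in S,\ se-y-g(x)\in S\}, \tag{6.2}$$

$$\{(x_+,x_-,u):x_\pm\in\Omega,\ |u|_\infty\le1,\ se\pm u-g(x_\pm)\in S\}. \tag{6.3}$$

Each is a relaxation. In particular, the interiors are nonempty for $s>0$, because $se-g(x)\in\operatorname{int}S$ for $x\in\Omega$ near $F$. For fixed $d$, their sizes $N$ are polynomial in the dimensions and in the number of polynomials in (A3). We use the objective $\zeta$ for (6.1), and $c=0$ for the other two.

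Let

$$\Lambda=\{\phi\in S^+:\phi g(x)\ge0\text{ for all }x\in\Omega\}.$$

Its nonzero elements are the solutions of the complementarity problem in the first reduction step of [5].

**THEOREM 6.1.** *Assume* (A1)–(A3). *The states $\omega^*$ of* (6.1), (6.2) *and* (6.3), *each given by a nonsingular zero of* (E), *determine respectively:*

(a) *$\mu$ and the affine hull of the optimal set;*

(b) *$\operatorname{aff}F$ and $\operatorname{span}S^f$, and hence $S^f$;*

(c) *the annihilator $\Lambda^\perp$.*

*The value, these subspaces, and a point within $\varepsilon$ of the optimal set are computed to accuracy $\varepsilon$ within the bound* (1.1). *No feasible starting point is required.*

*Proof.* (a) The optimal set of (6.1) is the product of the optimal set of (P) with $\{\mu\}$.

(b) At $s=0$, the set (6.2) projects on $F$ in the variable $x$. In the variable $y$ it projects on the convex set

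$$Y_0=\{y\in S:|y|_\infty\le1,\ -g(x)-y\in S\text{ for some }x\in F\}.$$

This set contains $0$ and lies in $S^f$. The cone it generates contains $-g(F)$. That cone is also a face: if $y,y'\in S$ and a positive multiple of $y+y'$ lies in $Y_0$, then so does a small positive multiple of $y$. Hence it equals $S^f$, and $\operatorname{aff}Y_0=\operatorname{span}S^f$.

(c) The convex set $D=g(\Omega)+S$ contains $S$, and $D^+=\Lambda$. So $\Lambda^\perp$ is the lineality space of the closure of $\operatorname{cone}D$. Let $\pi$ be the projection on the variable $u$. For (6.3), the set

$$\pi K_s=\{u:|u|_\infty\le1,\ se\pm u\in D\}$$

is convex and symmetric. Put $V=\operatorname{span}\{A_k:b_k<1\}$. We claim that $\Lambda^\perp=\pi V$.

By Proposition 3.1(b), $rs^{b_k}\pi A_k\in\pi K_s$ for a fixed $r>0$. Thus $rs^{b_k}|\phi(\pi A_k)|\le s\phi(e)$ for every $\phi\in\Lambda$. If $b_k<1$, this forces $\phi(\pi A_k)=0$.

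Conversely, let $u\in\Lambda^\perp$ and $\tau>0$. The points $e\pm\tau u$ are interior to $\operatorname{cone}D$, so $s\tau u\in\pi K_s$ for all small $s$. A functional $\ell$ that annihilates $\pi V$ is $O(s)$ on $\pi K_s$, by (3.1). Hence $\tau|\ell(u)|$ is bounded independently of $\tau$, and $\ell(u)=0$. This proves the claim.

The subspace $V$ is a member of the flag. For large $t$ it is selected by the test $\rho_k>ts$.

Every subspace in (a)–(c) is therefore a coordinate projection of one computed in Theorem 5.1. To compute the image, apply the Gram–Schmidt process with pivoting to the projected orthonormal basis. Stop when all remaining columns have norm below $1/t$. The projected basis is within $O(\varepsilon_j)$ of a matrix with fixed singular values, and $\varepsilon_j=O(t^{-2})$. So the rank is eventually correct, and the error is $O(\varepsilon_j)$. ∎

*Remark 6.1.* The face $S^f$ need not be exposed. Part (c) uses no description of the dual cone $S^+$.

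*Remark 6.2.* Suppose that $F$ meets $\operatorname{int}\Omega$, and let $a\in\operatorname{ri}F$. Then $a\in\operatorname{int}\Omega$ and $-g(a)\in\operatorname{ri}S^f$. So a point $x$ near $a$ is feasible exactly when $g(x)-g(a)\in\operatorname{span}S^f$. The cone of directions of constancy $D_g^=(S^f,a)$ of [5] is therefore $\operatorname{aff}F-a$, and part (b) finds it too.

## 7. Examples

**EXAMPLE 7.1.** Minimize $-x_1$ over the points of the square $[-1,1]^2$ that lie in the convex set $\{x_2\ge0,\ x_2\ge x_1^3\}$ and satisfy $x_2\le0$. The solution is the origin, a nonexposed extreme point of that set. The last constraint has no Lagrange multiplier.

Relax that constraint to $x_2\le s$. Then $b=(\frac13,1)$. The polynomial $h_0=\nu+s+x_1$ has weight $\frac13$, and each of $x_2$, $x_2-x_1^3$ and $s-x_2$ has weight $1$. The model is

$$\Gamma=\{y:y_1>0,\ y_1^3<y_2<1\}.$$

Substitute $x_1=v_1+y_1$, $x_2=v_2+My_1+y_2$ and $\nu=\eta$. The equations (E) become

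$$\eta+v_1=0,\quad v_2=0,\quad M=0,\quad v_2-v_1^3=0,\quad M-3v_1^2=0,\quad-3v_1=0.$$

The active constraints alone have a triple zero. The last equation makes the system nonsingular.

**EXAMPLE 7.2.** Let $d$ be even. As in the examples of [4, 21], minimize $-x_m$ over $[-1,1]^m$, with the relaxed constraints

$$x_1^d\le s,\qquad x_{k+1}^d\le x_k+s\quad(1\le k<m).$$

Here $C_0=\{0\}$, while $C_s$ contains the point $x_k=s^{1/d^k}$. So the exponent in Theorem 4.3 and Corollary 4.2 is attained. The active constraints have a zero of multiplicity $d^m$, whereas (E) is nonsingular with $O(m^2)$ unknowns.

**EXAMPLE 7.3.** Convexity cannot be dropped. Take $c=0$ and let $C_s$ be the nonconvex set where

$$h_1=s-(x_2-x_1^2)^2-x_1^6\ge0.$$

The widths give $b=(\frac16,\frac13)$, and then $w_1=\frac23$. The increment $v_1=1$, $M_{21}=2$ changes $h_1$, to first order, by $-6y_1^5$. This term has positive degree, so the Jacobian of (E) is singular. Here the model is empty.

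## 8. Conclusion

Under (A1)–(A3), the optimal value and the minimal cone of (P) are determined by nonsingular equations, whatever the facial structure of $S$. Once the type and a nearby state are known, Newton's method converges quadratically, and errors of size $\delta$ in the coefficients cause errors of size $O(\delta)$. For semialgebraic data, this gives a locally stable way to find the objects sought in [5].

We have not proved a polynomial time bound for solving (P). The constant $\gamma$ in (1.1) may be very large, and the algorithm does not certify that its current type is the final one. Also, $N$ refers to a dense description without quantifiers. It is polynomial for products of fixed semialgebraic cones and semidefinite cones, with polynomial data of bounded degree. It need not be polynomial for copositive cones of growing order, or for hyperbolic polynomials given by short formulas.

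Two questions remain. One is whether comparably small nonsingular systems exist when the defining polynomials are given by arithmetic circuits. The other is whether the theory extends to general cones defined with exponentials and logarithms, where the widths of $K_s$ need not be powers of $s$.
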